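# An Unobserved Opponent Costs One Dimension: Minimax Regret Bounds for Lipschitz Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in episodic zero-sum Markov games, where the learner never sees the opponent's actions and competes with the value of the game. In finite games, the regret was recently shown to grow as the square root of the number of episodes, as it does without an opponent. We prove that this equality of rates fails in continuous spaces. Let the state and action spaces have total dimension $D$, let $H$ be the horizon and $T$ the total number of steps, and let the optimal $Q$-function be $H$-Lipschitz. The minimax regret is then $HT^{(D+2)/(D+3)}$ whenever this quantity is below the trivial bound $T$. The single-agent exponent is $(D+1)/(D+2)$, so the opponent costs exactly one dimension. Our upper and lower bounds match up to logarithmic factors when both spaces have dimension at least two, and up to a factor $T^{o(1)}$ otherwise. The upper bound is attained by a model-free algorithm.

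## 1 Introduction

Markov games (Shapley, 1953) model sequential decisions in an environment shared with other agents. A learner often sees only the states, its own actions and its own rewards. In this *uninformed* setting, competing with the best policy in hindsight is statistically intractable, and the standard benchmark is the minimax value of the game (Tian et al., 2021).

For $S$ states, $A$ learner actions and $K$ episodes of length $H$, the V-OL algorithm of Tian et al. (2021) has regret $\tilde O(H^2(SA)^{1/3}K^{2/3})$, however many actions the opponent has. The exponent $2/3$ turned out to be avoidable. Appel and Kosoy (2025) obtained $\sqrt K$ regret, and Liu et al. (2026b) proved the bound $\tilde O(H^{3/2}S\sqrt{AK})$. In a fixed finite game, the opponent therefore does not change the exponent of $K$.

The basic model of a continuous problem assumes that the optimal $Q$-function is Lipschitz. Suppose that states have dimension $d$ and actions have dimension $m$, and let $D=d+m$. Without an opponent, the optimal exponent of $K$ is $(D+1)/(D+2)$ (Slivkins, 2014; Song and Sun, 2019; Sinclair et al., 2019). With an opponent, formally substituting a grid into the V-OL bound gives $(D+2)/(D+3)$, and substituting it into the bound of Liu et al. gives $(D+d+1)/(D+d+2)$. To our knowledge, the only available lower bound is the single-agent one. This raises the following question:

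> *Can a learner facing an unobserved opponent attain the single-agent rate in Lipschitz Markov games?*

A negative answer needs a new kind of hard instance. At accuracy $\eta$, one search of the state-action space takes about $\eta^{-D-2}$ samples. To cost an extra dimension, the opponent must force about $1/\eta$ complete searches in a single fixed game. However, each search ends at a point of high value, and Lipschitz continuity makes a whole neighborhood of that point valuable. If the points are placed independently, these neighborhoods fill the space long before $1/\eta$ searches have taken place.

We answer the question negatively and determine the minimax rate. Our contributions are as follows.

**A Lower Bound with One Extra Dimension (Theorem 3.2).** Every algorithm has worst-case regret at least $HT^{(D+2)/(D+3)}$, where $T=HK$. The bound holds up to a logarithmic factor if $\min\{d,m\}\ge2$, and up to a subpolynomial factor otherwise.

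**A Matching Model-Free Algorithm (Theorem 3.1).** We introduce V-Descent, which attains this rate, including its dependence on $H$. In finite games, it improves the factor $H^2$ of V-OL to $H^{5/3}$.

**Technical Novelty.** The proofs rest on two constructions.

(a) The lower bound uses **hidden multiscale envelopes** (Section 4). The valuable points cluster at every scale, so their neighborhoods occupy little volume. Decoys keep each cluster secret for as long as it is in use.

(b) The upper bound runs a bandit algorithm on exponentiated temporal-difference errors. The concavity of the logarithm absorbs the variance term of the bandit algorithm, so no variance has to be estimated.

## 2 Preliminaries

We write $[H]=\{1,\dots,H\}$ and $z_+=\max\{z,0\}$, and $\|\cdot\|$ is the sup norm. Constants in $O(\cdot)$ depend only on $d$ and $m$.

**Episodic Markov Games.** Fix $d,m\ge1$. The state space is $\mathcal S=[0,1]^d\cup\{\oplus,\ominus\}$, where $\oplus$ and $\ominus$ are at distance $1$ from all other states. These two points serve as absorbing states in the lower bound. The learner's action space is $\mathcal A=[0,1]^m$, and $\mathcal S\times\mathcal A$ carries the maximum of the two distances. The opponent has a finite action set $\mathcal B$ of arbitrary size.

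At step $h\in[H]$ and state $s$, the players simultaneously choose $a\in\mathcal A$ and $b\in\mathcal B$. The learner receives $r_h(s,a,b)\in[0,1]$, and the next state is drawn from $\mathbb P_h(\cdot\mid s,a,b)$. The learner does not know the game and does not observe $b$. Before each episode, the opponent chooses an initial state and a Markov policy, based on the earlier episodes.

**Value Functions.** Set $V^\star_{H+1}=0$ and
$$
Q_h^\star(s,a,b)=r_h(s,a,b)+\mathbb E_{s'\sim\mathbb P_h(\cdot\mid s,a,b)}V^\star_{h+1}(s'),\qquad
V_h^\star(s)=\sup_{\pi}\min_{b}\mathbb E_{a\sim\pi}Q_h^\star(s,a,b),
$$
where $\pi$ ranges over distributions on $\mathcal A$.

**Definition 2.1.** A game is *Lipschitz* if $Q_h^\star(\cdot,\cdot,b)$ is $H$-Lipschitz for every $h$ and $b$.

The constant $H$ is the natural scale. It results from $1$-Lipschitz rewards and transitions that are nonexpansive in Wasserstein distance. In a Lipschitz game, the supremum above is attained and $V_h^\star$ is $H$-Lipschitz.

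**Definition 2.2.** Let $s_1^k$ be the initial state of episode $k$, and let $r_h^k$ be its rewards. The regret is
$$
\mathrm{Regret}(T)=\sum_{k=1}^K\Big(V_1^\star(s_1^k)-\sum_{h=1}^H r_h^k\Big).
$$
It has the same expectation as the Nash-value regret of Tian et al. (2021).

## 3 Main Results

### 3.1 V-Descent Algorithm

Fix $\varepsilon\in(0,1/(16H)]$. Partition $\mathcal S$ into $S=\lceil1/\varepsilon\rceil^d+2$ cells of diameter at most $\varepsilon$. Take an $\varepsilon$-net of $\mathcal A$ with $A=\lceil1/\varepsilon\rceil^m$ points, called arms. Set
$$
\iota=2\log(2AKT^2),\qquad \kappa=\frac1{100\iota},\qquad \Gamma=110A\iota^2 .
$$

Each pair $(h,x)$ of a step and a cell runs its own copy of the following bandit algorithm. It starts from the uniform distribution $p_1$. In round $i$, it draws $a_i\sim p_i$ and observes a loss $\ell_i$. Let $w_0(a)=0$, and let $w_i(a)$ be the smallest power of two that is at least $\max_{j\le i}1/p_j(a)$. The algorithm computes
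$$
\hat\ell_i(a)=\frac{\ell_i\,\mathbb I[a_i=a]}{p_i(a)},\qquad
\tilde\ell_i(a)=\hat\ell_i(a)-\frac{\hat\ell_i(a)^2}{8w_i(a)}-16\iota\big(w_i(a)-w_{i-1}(a)\big),
$$
$$
p_{i+1}=\arg\min_{p\in\Omega}\ \kappa\langle p,\tilde\ell_i\rangle+B(p,p_i).\tag{1}
$$
Here $\Omega$ is the set of distributions whose entries are all at least $1/(AK)$, and
$$
B(p,p')=\sum_a\Big(\frac{p(a)}{p'(a)}-1-\log\frac{p(a)}{p'(a)}\Big).
$$

**Algorithm 1 (V-Descent).** Initialize $V_h(x)=2H$ and $Z_h(x)=0$ for all $h\in[H]$ and all cells $x$, and let $V_{H+1}=0$. At step $h$ of each episode, with the state in cell $x$:

1. Play the arm drawn by the bandit algorithm of $(h,x)$. Observe the reward $r$ and the next cell $x'$.
2. Compute $Y=r+V_{h+1}(x')-V_h(x)+5H\varepsilon$. Give the loss $e^{-\varepsilon Y}-1$ to the bandit algorithm, and set $Z_h(x)\leftarrow Z_h(x)-\varepsilon Y$.
3. If $Z_h(x)>\Gamma$, set $V_h(x)\leftarrow(V_h(x)-H\varepsilon)_+$ and $Z_h(x)\leftarrow0$, and restart the bandit algorithm.

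We call one run of the bandit algorithm of $(h,x)$ a *stage*.

### 3.2 Theoretical Guarantees

**Theorem 3.1.** Let $\varepsilon=T^{-1/(D+3)}$ and suppose that $\varepsilon\le1/(16H)$. In every Lipschitz game and against every opponent, V-Descent satisfies
$$
\mathbb E\,\mathrm{Regret}(T)=O\Big(H\,T^{\frac{D+2}{D+3}}\log^2T\Big).
$$

If $\varepsilon>1/(16H)$, every algorithm satisfies this bound, because the regret never exceeds $T$. The proof is in Appendix C. It also applies to finite games, with singleton cells and $\varepsilon=(SA/T)^{1/3}$, where it gives $\tilde O(H^{5/3}(SA)^{1/3}K^{2/3})$.

Our main result shows that Theorem 3.1 is tight.

**Theorem 3.2.** There are constants $C$ and $T_0$, depending only on $d$ and $m$, with the following property. Let $H\ge8$, $K\ge H^{D+2}$ and $T\ge T_0$. For every algorithm, there are a Lipschitz game and an opponent such that
$$
\mathbb E\,\mathrm{Regret}(T)\ge\frac{H\,T^{\frac{D+2}{D+3}}}{\Phi(T)},\qquad
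\Phi(T)=\begin{cases}C\log^4T,&\min\{d,m\}\ge2,\\ \exp\big(C\sqrt{\log T}\,\log\log T\big),&\min\{d,m\}=1.\end{cases}
$$

The proof is in Appendix E. The condition $K\ge H^{D+2}$ is equivalent to $HT^{(D+2)/(D+3)}\le T$, so the theorem covers the whole range in which this rate is nontrivial.

The hard games have a fixed initial state and known rewards. The opponent is deterministic, and the learner can even predict its actions. The difficulty is that the opponent keeps using new actions whose effects are unknown.

## 4 Our Technical Tool: Hidden Multiscale Envelopes

Let $q=\min\{d,m\}$. Consider a game in which the learner first selects a location $y\in[0,1]^q$ and then takes an action there. The opponent proceeds in phases. In phase $t$, every choice is worth $\lambda_t=1/2-t\eta$, except for planted points that are worth $\eta$ more.

To raise the value of the game, a point planted in phase $j$ should remain worth $\lambda_j+\eta$ whichever phase the opponent imitates. Earlier phases cause no difficulty, since their levels are higher. In a later phase $t$, the second step must pay a surplus $g_t(y)$ around the point, and the first step takes this surplus back.

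The surplus is Lipschitz, so it covers a cone of radius about $\eta(t-j)$. New points must be planted outside all the cones. After $J$ phases with independent locations, the cones have total volume about $J(J\eta)^q$, which allows only $\eta^{-q/(q+1)}$ phases. To approach $1/\eta$ phases, the points must cluster, and $g_t$ must not reveal the clusters in use. We achieve both with a time-dependent fractal percolation.

Fix integers $\Lambda\ge M\ge2$ and $L\ge1$, and set
$$
J=M^L,\qquad \eta=\frac{\Lambda^{-L}}{4M},\qquad \rho=\frac1{96\cdot3^qLM},\qquad \theta=\rho\Lambda^q .
$$
For each scale $i\in\{0,\dots,L\}$, partition $[0,1]^q$ into cubes of side $\Lambda^{i-L}$, and partition the phases $\{0,\dots,J-1\}$ into consecutive *periods* of length $M^i$. Cubes of scale $0$ are called *fine*, and $y_c$ is the center of a fine cube $c$.

For each $i<L$, *mark* every pair of a scale-$i$ cube and a scale-$i$ period independently with probability $\rho$. A pair $(c,j)$ of a fine cube and a phase lies in exactly one such pair at each scale. Its *depth* is the largest $i\le L$ such that the pairs containing it at scales $0,\dots,i-1$ are all marked. We say that $c$ is *real* in phase $j$ if the depth is $L$.

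If $(c,j)$ has depth $i$, let $\tau(c,j)$ be the last phase of the scale-$i$ period containing $j$. The envelope in phase $t$ is
$$
g_t(y)=\max_{c,\ j\le t}\Big(4\eta\big(2\min\{\tau(c,j),t\}-t-j\big)-\|y-y_c\|\Big)_+ .\tag{2}
$$
Thus every pair $(c,j)$ grows a cone until the completed periods show that it is not real. The cone then shrinks. We say that $c$ is *free* in phase $t$ if $g_t(y_c)=0$.

**Lemma 4.1.** Suppose that $\theta\ge5$. The following statements hold for all phases $t$ and $j$.

(a) The function $g_t$ is $1$-Lipschitz, $0\le g_t\le1/M$, and $|g_t-g_j|\le4\eta|t-j|$.

(b) If $c$ is real in phase $j\le t$, then $g_t(y_c)\ge4\eta(t-j)$.

(c) The functions $g_0,\dots,g_t$ are determined by the marks of periods that end before phase $t$.

(d) With probability at least $1-Le^{-\theta}$, at least a $15/16$ fraction of the fine cubes are free in phase $t$.

(e) Let $W$ be a fixed set containing a fraction $x$ of the fine cubes. With probability at least $1-2e^{-\theta/1280}$, the number of cubes in $W$ that are real in phase $t$ is within $\theta^L/8$ of $x\theta^L$.

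The proof is in Appendix D. By (c), the learner's behavior up to phase $t$ is independent of which cubes are real in that phase. By (e), the opponent can therefore close every cube that the learner has explored thoroughly and still leave most real cubes open.

## 5 Conclusion

We determined the minimax regret of uninformed Lipschitz Markov games in both the horizon and the number of episodes. An arbitrary opponent leaves the exponent unchanged in finite games, but adds one dimension in continuous ones. A subpolynomial gap remains when $\min\{d,m\}=1$. Our lower bound uses continuous learner actions and an opponent action set that grows with $T$, so it does not determine the rate when either player has a bounded number of actions.

---

Appendix A discusses related work, and Appendix B analyzes the bandit algorithm. Appendices C, D and E prove Theorem 3.1, Lemma 4.1 and Theorem 3.2.

## A Related Work

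**Uninformed Markov Games.** The closest results are the finite-game bounds of Tian et al. (2021), Appel and Kosoy (2025) and Liu et al. (2026a,b). Running an adversarial bandit algorithm at every state is the idea of V-learning (Bai et al., 2020). Mao et al. (2022) restart these algorithms in stages, and Liu et al. (2026a) analyze that variant against unobserved opponents. Bounding the number of updates through a minimum decrement goes back to Delayed Q-learning (Strehl et al., 2006).

**Learning in Metric Spaces.** Lower bounds for Lipschitz bandits hide bumps in a packing (Kleinberg et al., 2008; Slivkins, 2014) and use the change of measure of Auer et al. (2002). We use this argument within each phase. We obtain the horizon dependence by chaining independent instances, as in Jin et al. (2018). Fractal percolation is due to Mandelbrot (1974).

**Bandit Tools.** The update (1) is log-barrier mirror descent (Foster et al., 2016; Wei and Luo, 2018). Its additive bias plays the role of the increasing learning rates with which Lee et al. (2020) obtain high-probability bounds. Exponentiated Bellman equations are standard in risk-sensitive learning (Fei et al., 2021).

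## B Auxiliary Lemmas

**Lemma B.1.** If $|\kappa p_i(a)\tilde\ell_i(a)|\le1/2$ for all $a$, then every $u\in\Omega$ satisfies
$$
\kappa\langle p_i-u,\tilde\ell_i\rangle\le B(u,p_i)-B(u,p_{i+1})+\kappa^2\sum_a\big(p_i(a)\tilde\ell_i(a)\big)^2 .
$$

*Proof.* First-order optimality in (1) gives
$$
\kappa\langle p_{i+1}-u,\tilde\ell_i\rangle\le B(u,p_i)-B(u,p_{i+1})-B(p_{i+1},p_i).
$$
Add $\kappa\langle p_i-p_{i+1},\tilde\ell_i\rangle$ to both sides. For each arm, put $z=\kappa p_i(a)\tilde\ell_i(a)$ and $\xi=p_{i+1}(a)/p_i(a)$. Maximizing over $\xi>0$ shows that
$$
z(1-\xi)-(\xi-1-\log\xi)\le z-\log(1+z)\le z^2 .\qquad\blacksquare
$$

**Lemma B.2.** Run (1) for $K$ rounds. Suppose that before each draw, the environment adaptively fixes for each arm $a$ a loss distribution on $[-1/3,1/3]$ with mean $\bar\ell_i(a)$. Suppose also that a fixed distribution $\pi$ satisfies $\langle\pi,\bar\ell_i\rangle\le0$ for all $i$. Then, with probability at least $1-T^{-2}$,
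$$
\sum_{i\le n}\log(1+\ell_i)\le\Gamma\qquad\text{for all }n\le K .
$$

*Proof.* Fix an arm $a$ and a power of two $w$. In rounds with $w_i(a)=w$, the variable $z_i=\hat\ell_i(a)/(8w)$ satisfies $|z_i|\le1/24$, so $e^{z_i-z_i^2}\le1+z_i$. These rounds are predictable. The product of $\exp(z_i-z_i^2-\bar\ell_i(a)/(8w))$ over them is therefore a supermartingale. By Ville's inequality, with probability at least $1-e^{-\iota}$,
$$
\sum_{i\le n:\,w_i(a)=w}\Big(\hat\ell_i(a)-\frac{\hat\ell_i(a)^2}{8w}-\bar\ell_i(a)\Big)\le8w\iota\qquad\text{for all }n .
$$
There are at most $\log_2(2AK)\le\iota$ possible values of $w$. By the choice of $\iota$, these bounds hold for all $a$ and $w$ with probability at least $1-T^{-2}$. Summing over $w\le w_n(a)$ gives
$$
\sum_{i\le n}\tilde\ell_i(a)\le\sum_{i\le n}\bar\ell_i(a).
$$
Let $u(a)=(1-1/K)\pi(a)+1/(AK)$. Then $\sum_{i\le n}\langle u,\tilde\ell_i\rangle\le1/3$ and $B(u,p_1)\le A\log K\le A\iota/2$.

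Next, write
$$
p_i(a)\tilde\ell_i(a)=\mathbb I[a_i=a](\ell_i-\gamma_i\ell_i^2)-e_i(a),
$$
where $\gamma_i\in[0,1/8]$ and $e_i(a)=16\iota\,p_i(a)(w_i(a)-w_{i-1}(a))$. Whenever $w_i(a)$ changes, $p_i(a)w_i(a)<2$. Hence $0\le e_i(a)\le32\iota$, and $E:=\sum_{i\le n}\sum_ae_i(a)\le32A\iota^2$.

The condition of Lemma B.1 therefore holds, and $\sum_a(p_i(a)\tilde\ell_i(a))^2\le3\ell_i^2+64\iota\sum_ae_i(a)$. Summing that lemma over the rounds yields
$$
\sum_{i\le n}\Big(\ell_i-\big(\tfrac18+3\kappa\big)\ell_i^2\Big)\le\tfrac13+50A\iota^2+1.64E\le\Gamma .
$$
Finally, $1/8+3\kappa\le1/4$, and $\log(1+\ell)\le\ell-\ell^2/4$ on $[-1/3,1/3]$. $\blacksquare$

## C Proof of Theorem 3.1

For a cell $x$, define
$$
v_h(x)=\sup_{s\in x}V_h^\star(s),\qquad \tilde v_h(x)=-\varepsilon^{-1}\log\big(1-\varepsilon v_h(x)\big).
$$
Since $\varepsilon H\le1/16$, we have $v_h\le\tilde v_h\le2H$.

**Lemma C.1.** For each $(h,x)$, there is a distribution $\pi$ on the arms such that, for all $s\in x$ and $b\in\mathcal B$,
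$$
\mathbb E\exp\Big(-\varepsilon\big(r+\tilde v_{h+1}(x')-\tilde v_h(x)+4H\varepsilon\big)\Big)\le1 .
$$
Here $a\sim\pi$, and $r$ and $x'$ are the resulting reward and next cell.

*Proof.* Take an optimal distribution at one state of $x$, and round its actions to the net. The Lipschitz property of $Q_h^\star$ and $V_h^\star$ gives $\mathbb E[r+v_{h+1}(x')]\ge v_h(x)-2H\varepsilon$. Using $e^{-\varepsilon r}\le1-\varepsilon r+\varepsilon^2/2$, we obtain
$$
\mathbb E\big[e^{-\varepsilon r}(1-\varepsilon v_{h+1}(x'))\big]\le1-\varepsilon v_h(x)+\tfrac72H\varepsilon^2\le(1-\varepsilon v_h(x))\,e^{4H\varepsilon^2}.
$$
This is the claim. $\blacksquare$

**Lemma C.2.** With probability at least $1-1/T$, the inequality $V_h(x)\ge\tilde v_h(x)$ holds at all times for all $(h,x)$.

*Proof.* The inequality holds initially. Call a stage of $(h,x)$ *critical* if $V_h(x)<\tilde v_h(x)+H\varepsilon$ during it. The first violation can occur only when a critical stage ends.

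We always have $|Y|\le4H$, so the losses lie in $[-1/3,1/3]$. Up to the first violation, every visit in a critical stage satisfies
$$
Y\ge r+\tilde v_{h+1}(x')-\tilde v_h(x)+4H\varepsilon .
$$
Replace all losses after the first violation, or after the end of the stage, by zero. By Lemma C.1, Lemma B.2 then applies to the stage, conditionally on the history at its start. Since $\log(1+\ell)=-\varepsilon Y$, the stage causes the first violation with probability at most $T^{-2}$. A union bound over the $T$ possible starting steps completes the proof. $\blacksquare$

We now bound the regret on this event. The variables $Y$ of an episode telescope, and $V_1\ge v_1$. Hence
$$
\mathrm{Regret}(T)\le5HT\varepsilon+\sum_{\text{all steps}}(-Y).
$$
Each stage contributes at most $(\Gamma+1)/\varepsilon$ to the sum. Each pair $(h,x)$ has at most $2/\varepsilon+1$ stages, because no critical stage ends. Outside the event, the regret is at most $T$. Therefore
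$$
\mathbb E\,\mathrm{Regret}(T)\le5HT\varepsilon+\frac{3HS(\Gamma+1)}{\varepsilon^2}+1=O\big(HT\varepsilon+H\varepsilon^{-D-2}\iota^2\big).
$$
Substituting $\varepsilon=T^{-1/(D+3)}$ proves the theorem. $\blacksquare$

## D Proof of Lemma 4.1

**(a)** Each term in (2) is $1$-Lipschitz and is at most $4\eta J\le1/M$. From one phase to the next, each existing term changes by at most $4\eta$, and each new term is zero.

**(b)** If $c$ is real in phase $j$, then $\tau(c,j)=J-1$. The corresponding term at $y_c$ equals $4\eta(t-j)$.

**(c)** Let $j\le t$, and let $i$ be the smallest scale at which $j$ and $t$ share a period. The periods of scales $0,\dots,i-1$ containing $j$ all end before $t$. Their marks determine whether the depth of $(c,j)$ is at least $i$, in which case $\tau(c,j)\ge t$. Otherwise they determine the depth exactly. In both cases they determine $\min\{\tau(c,j),t\}$. This proves the claim for $g_t$, and the earlier envelopes use a subset of the same marks.

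**(d)** Suppose that the term of $(c',j)$ in (2) is positive at $y_c$, and let $i$ be the depth of $(c',j)$. Since $\tau(c',j)-j<M^i$, we have
$$
i\ge1,\qquad t-j<2M^i,\qquad \|y_c-y_{c'}\|<4\eta M^i\le\Lambda^{i-1-L}.
$$
So the scale-$(i-1)$ cubes containing $c$ and $c'$ are equal or touch. Moreover, the one containing $c'$ is marked in one of the at most $3M$ scale-$(i-1)$ periods that meet $(t-2M^i,t]$.

Let $n_i\ge\Lambda^q$ be the number of cubes of scale $i-1$. The number of marks in these periods is dominated by a binomial variable of mean $3Mn_i\rho\ge3\theta$. By the Chernoff bound, it exceeds $6Mn_i\rho$ with probability at most $e^{-\theta}$. Each mark affects at most a fraction $3^q/n_i$ of the fine cubes. Summing over $i\in[L]$, the fraction of cubes that are not free is at most $6\cdot3^qLM\rho=1/16$.

**(e)** Fix a cube of scale $i$ in which $W$ has relative density $x$. Count the members of $W$ inside it whose depth in phase $t$ is at least $i$, and let $X_i$ be this count divided by $\theta^i$. We show by induction on $i$ that
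$$
\log\mathbb Ee^{sX_i}\le x\,(s+5s^2/\theta)\qquad\text{for }|s|\le\theta/2.\tag{3}
$$
For $i=0$, we have $X_0=x$.

For the inductive step, write $X_{i+1}=\theta^{-1}\sum_l\xi_lX_i^{(l)}$. The sum runs over the $\Lambda^q$ subcubes, the $\xi_l$ are their marks, and all these variables are independent. Let $x_l$ be the density of $W$ in subcube $l$. Put $s'=s/\theta$ and $z_l=x_l(s'+5s'^2/\theta)$. Then $|z_l|\le\frac32x_l|s'|\le1$, so
$$
e^{z_l}-1\le z_l+z_l^2\le x_l(s'+5s'^2).
$$
It follows that
$$
\log\mathbb Ee^{sX_{i+1}}\le\sum_l\rho(e^{z_l}-1)\le\theta x(s'+5s'^2),
$$
which is (3). Markov's inequality with $i=L$ and $s=\pm\theta/80$ proves (e). $\blacksquare$

## E Proof of Theorem 3.2

We construct a random game and a fixed opponent, and bound the average regret from below. Throughout, $T$ is sufficiently large in terms of $d$ and $m$.

### E.1 Parameters

Let $\Lambda_0=\lceil10^6\cdot3^q\log^2T\rceil$. If $q\ge2$, set $M=\Lambda=\Lambda_0$. If $q=1$, set $M=\lceil e^{\sqrt{\log T}}\rceil$ and $\Lambda=M\Lambda_0$. Let $L$ be the smallest integer with $(M\Lambda^{D+2})^L\ge T$.

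Then $M$ and $L$ tend to infinity with $T$. We also have $L\le\log T$, $\Lambda\le M^2$ and $\theta\ge6400\log T$. If $q=1$, then $L\le\sqrt{\log T}$. The minimality of $L$ gives
$$
J\le\frac1\eta\le4M\Lambda\,(\Lambda/M)^L\,T^{\frac1{D+3}}\le T.\tag{4}
$$

Define
$$
G=\lfloor H/4\rfloor-1,\qquad n=8\big\lfloor\Lambda^{(m+2)L}/G\big\rfloor,\qquad N=\Lambda^{qL}n/8 .
$$
We have $H/11\le G\le H/4$. The assumption $K\ge H^{D+2}$ gives $\Lambda^L\ge T^{1/(D+3)}\ge H$, so $G\eta\le1/M$.

Partition $[0,1]^{d-q}$ into cubes of side $\Lambda^{-L}$, and call their centers *contexts*. If $d=q$, there is a single empty context. We claim that
$$
N\le K\le J\Lambda^{(d-q)L}N.\tag{5}
$$
Indeed, the right-hand side is at least $(M\Lambda^{D+2})^L/(2G)\ge K$. By the minimality of $L$,
$$
N\le\Lambda^{(D+2)L}/G\le11K\Lambda^{D+2}/M^{L-1}\le K .
$$

### E.2 The Game and the Opponent

Draw the marks of Section 4. Let $F_t$ be the set of fine cubes that are both real and free in phase $t$. Write the states in $[0,1]^d$ as $(y,\zeta)$ with $y\in[0,1]^q$. For each phase $t$ and context $\zeta$, define a level and a root state by
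$$
\lambda_t=\tfrac12-t\eta\in[\tfrac14,\tfrac12],\qquad o_{t,\zeta}=\big((t\eta,0,\dots,0),\zeta\big).
$$

The game contains $G$ blocks. For every block, phase $t$, fine cube $c$ and context $\zeta$, independently draw a *good action* $a_{t,c,\zeta}$. It is uniform over the centers of the $\Lambda^{mL}$ cubes of side $\Lambda^{-L}$ that partition $\mathcal A$. Suppressing the block index, define
$$
f_t(s,a)=\sum_{c,\zeta}\big(\eta-\|(s,a)-(y_c,\zeta,a_{t,c,\zeta})\|\big)_+,\qquad
\chi_W(y)=\sum_{c\in W}\big(\eta-\|y-y_c\|\big)_+ ,
$$
where $W$ is a set of fine cubes. In each sum the supports are disjoint, so both functions are $1$-Lipschitz and at most $\eta$.

The opponent's actions are the triples $(t,\zeta,W)$. Call a triple *admissible* if $|W\cap F_t|\le|F_t|/2$. An inadmissible triple acts like $(t,\zeta,\emptyset)$.

The initial state is the origin, and $\oplus$ and $\ominus$ are absorbing. An episode begins with an opening step, continues with $G$ blocks of two steps, and then has a final step. From a state $s\in[0,1]^d$, an action $a$ and an admissible triple $(t,\zeta,W)$ have the following effects.

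1. **Opening step.** Move to $o_{t,\zeta}$ with probability $1/(2-2\lambda_t)$, and to $\oplus$ otherwise.

2. **Selection step of a block.** Let $y=(a_1,\dots,a_q)$. Move to $(y,s_{q+1},\dots,s_d)$ with probability
$$
\min\Big\{1,\ \frac{\lambda_t-\chi_W(y)+5|s_1-t\eta|}{\lambda_t+g_t(y)}\Big\},\tag{6}
$$
and to $\ominus$ otherwise.

3. **Payment step of a block.** Let $z=g_t(s_1,\dots,s_q)+f_t(s,a)$, so that $z\le2/M$. Move to $\oplus$, $\ominus$ and $o_{t,\zeta}$ with respective probabilities
$$
\frac{\lambda_t}{2G}+\frac z{1-\lambda_t},\qquad \frac{1-\lambda_t}{2G},\qquad 1-\frac1{2G}-\frac z{1-\lambda_t}.\tag{7}
$$

4. **Final step.** Move to $\oplus$ with probability $(1/2-s_1)_+$, and to $\ominus$ otherwise.

These rules occupy $2G+2\le\lfloor H/2\rfloor$ steps. At later steps, states in $[0,1]^d$ move to $\ominus$. The state $\oplus$ pays $1/16$ in each of the last $\lfloor H/2\rfloor$ steps, and all other rewards are zero. The return is thus $R=\lfloor H/2\rfloor/16$ if $\oplus$ is reached, and zero otherwise.

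**The opponent.** It runs one *session* of $N$ episodes for each pair $(t,\zeta)$, in increasing order of $t$. By (5), there are enough sessions, and at most $2K/N$ of them start. During a session it plays $(t,\zeta,W)$. In each block, $W$ consists of the fine cubes that were visited at least $n$ times at that block's payment step in earlier episodes of the session. Outside the blocks, $W=\emptyset$. Since a session has $N=\Lambda^{qL}n/8$ episodes, $W$ never contains more than one eighth of the fine cubes.

### E.3 Properties of the Game

Write $\bar Q=Q^\star/R$ and $\bar V=V^\star/R$. Both take values in $[0,1]$.

**Lemma E.1.** Every realization of the game is Lipschitz.

*Proof.* Fix the opponent's action, and consider $\bar Q$ on $[0,1]^d\times\mathcal A$. It is constant at the opening step and after the final step, and it is $1$-Lipschitz at the final step.

At a payment step, $\bar Q$ is affine in $z$ with slope in $[0,2]$, and $z$ is $2$-Lipschitz. Thus $\bar Q$ and $\bar V$ are $4$-Lipschitz there.

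In (6), the numerator is positive and $6$-Lipschitz, and the denominator is $1$-Lipschitz and at least $1/4$. So (6) is $28$-Lipschitz, and $\bar Q$ is $32$-Lipschitz at a selection step.

Finally, $\bar Q$ does not depend on the action at the two isolated states, which are at distance $1$ from all others. The claim follows from $32R\le H$. $\blacksquare$

**Lemma E.2.** If every $F_t$ is nonempty, the initial state has value at least $R(1/2+G\eta/16)$.

*Proof.* Let $\sigma_0=0$ and $\sigma_{i+1}=(1-\frac1{2G})\sigma_i+\eta/4$. Then $\sigma_i\le G\eta/4$ for $i\le G$, and $\sigma_G\ge G\eta/8$. We show that, when $i$ blocks remain,
$$
\bar V(o_{j,\zeta})\ge\lambda_j+\sigma_i\qquad\text{for all }j,\zeta.\tag{8}
$$
The final step gives (8) for $i=0$. Assume that it holds for $i$, and consider the preceding block.

*Payment step.* Let $c\in F_j$, and let the learner play $a_{j,c,\zeta}$ at the state $(y_c,\zeta)$. Suppose that the opponent uses phase $t$. By (7) and (8), the learner obtains at least
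$$
\lambda_t+z+\sigma_i\Big(1-\frac1{2G}-2z\Big)\ \ge\ \lambda_t+\tfrac78z+\Big(1-\frac1{2G}\Big)\sigma_i .
$$
There are three cases.

- If $t<j$, then $\lambda_t\ge\lambda_j+\eta$.
- If $t=j$, then $z=\eta$.
- If $t>j$, then $z\ge4\eta(t-j)$ by Lemma 4.1(b), while $\lambda_t=\lambda_j-\eta(t-j)$.

Hence $\bar V(y_c,\zeta)\ge\lambda_j+\beta$, where $\beta=\frac78\eta+(1-\frac1{2G})\sigma_i\le\frac1{16}$.

*Selection step.* At $o_{j,\zeta}$, let the learner select $y_c$ with $c$ uniform in $F_j$. If the opponent uses a phase $t\ne j$, then Lemma 4.1(a) and the freeness of $c$ give
$$
g_t(y_c)+\chi_W(y_c)\le5\eta|t-j| ,
$$
so (6) equals $1$. If $t=j$, then (6) equals $1$ for $c\notin W$ and $1-\eta/\lambda_j$ for $c\in W$. By admissibility,
$$
\bar V(o_{j,\zeta})\ge\Big(1-\frac\eta{2\lambda_j}\Big)(\lambda_j+\beta)\ge\lambda_j+\beta-\tfrac58\eta=\lambda_j+\sigma_{i+1}.
$$
This proves (8). The opening step then yields at least $1/2+\sigma_G/2$. $\blacksquare$

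### E.4 The Learner's Return

Fix an algorithm. In the *ideal process*, it faces the same opponent, but every triple acts as if it were admissible. This process depends on the marks only through the envelopes.

**Lemma E.3.** With probability at least $1-T^{-2}$, every $F_t$ is nonempty and the ideal process uses only admissible triples.

*Proof.* By Lemma 4.1(c), the free set of phase $t$ and the ideal process up to the end of that phase are independent of the marks of the periods containing $t$. We may therefore apply Lemma 4.1(e) conditionally on them.

First apply it to the free set. Together with Lemma 4.1(d), it gives $|F_t|\ge\frac{13}{16}\theta^L$. Next apply it to the last set $W$ used in a given block and session. It gives $|W\cap F_t|\le\frac14\theta^L$. The earlier sets of that block and session are subsets of $W$, so all of them are admissible.

The total failure probability is at most
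$$
J\big(Le^{-\theta}+2e^{-\theta/1280}\big)+2GKe^{-\theta/1280}\le T^{-2}.\qquad\blacksquare
$$

**Lemma E.4.** In the ideal process, the expected number of episodes that reach $\oplus$ is at most $K(1/2+80G\eta/M)$.

*Proof.* Consider an episode of session $(t,\zeta)$. Assign potential $1/2$ to the initial state, $\lambda_t$ to the root, $\lambda_t+g_t(y)$ to the payment state $(y,\zeta)$, $1$ to $\oplus$ and $0$ to $\ominus$. The opening and final steps preserve the expected potential. A selection step changes it by $-\chi_W(y)$, and a payment step changes it by $f_t((y,\zeta),a)$.

If $y$ lies in a cube of $W$, then $f_t((y,\zeta),a)\le\chi_W(y)$. Call a payment step at a cube $c$ a *hit* if it is among the first $n$ visits to $c$ in its block and session, and its action is within $\eta$ of $a_{t,c,\zeta}$. The expected number of episodes that reach $\oplus$ is then at most
$$
K/2+\eta\,\mathbb E[\text{number of hits}].\tag{9}
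$$

Fix a block, a session and a cube $c$. Condition on the marks and on all other good actions. Stop the process after the $n$-th visit to $c$, at the end of the session, or after episode $K$, whichever comes first. Let $\mathbf P_a$ be its law when the good action is $a$, and let $\mathbf P_0$ be its law when the corresponding bump is removed. Let $U_a$ count the visits to $c$ whose action is within $\eta$ of $a$. Then $\sum_aU_a\le n$.

The transition laws under $\mathbf P_0$ and $\mathbf P_a$ differ only at the visits counted by $U_a$. There, the first and third probabilities in (7) change by at most $2\eta$, and they are at least $1/(8G)$ and $1/4$, respectively. Bounding each one-step divergence by the $\chi^2$-divergence gives
$$
\mathrm{KL}(\mathbf P_0\,\|\,\mathbf P_a)\le48G\eta^2\,\mathbf E_0U_a .
$$
By Pinsker's inequality,
$$
\mathbf E_aU_a\le\mathbf E_0U_a+n\sqrt{24G\eta^2\,\mathbf E_0U_a}.
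$$
Average over the $\Lambda^{mL}$ values of $a$ and apply Jensen's inequality. The expected number of hits at $c$ is at most
$$
\frac n{\Lambda^{mL}}+n\sqrt{\frac{24G\eta^2n}{\Lambda^{mL}}}\le\frac{(1+\sqrt{12})\,n}M\le\frac{5n}M .
$$
There are $G$ blocks, at most $2K/N$ sessions and $\Lambda^{qL}=8N/n$ cubes. The expected total number of hits is thus at most $80GK/M$. Substituting into (9) proves the lemma. $\blacksquare$

### E.5 Completing the Proof

Couple the actual and ideal processes until the first inadmissible triple. By Lemmas E.2, E.3 and E.4, the regret averaged over the random game is at least
$$
RK\Big(\frac{G\eta}{16}-\frac{80G\eta}M-\frac2{T^2}\Big)\ge\frac{RKG\eta}{32},
$$
where we used $\eta\ge1/T$ and the fact that $M$ is large. Since $R\ge H/48$ and $G\ge H/11$, the right-hand side is at least a constant times $HT\eta$.

Some realization of the game has at least this expected regret, and it is Lipschitz by Lemma E.1. By (4),
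$$
HT\eta\ge\frac{H\,T^{\frac{D+2}{D+3}}}{4M\Lambda(\Lambda/M)^L}.
$$
The denominator is $O(\log^4T)$ if $q\ge2$, and $\exp\big(O(\sqrt{\log T}\log\log T)\big)$ if $q=1$. This proves Theorem 3.2. $\blacksquare$
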